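# Only Bregman Windows Converge: A Converse Convergence Theorem for Mean Shift Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift repeatedly replaces a point by the mean of the data in a window around it. Convergence proofs look for a kernel function that the iteration improves. We prove a converse. In every dimension $d\ge2$, a smooth window rule terminates on every dataset if and only if it has such a kernel function, even when the windows vary in size and shape from place to place. This happens exactly when each data point is visible from a ball of one common Bregman divergence. Among convex windows of fixed shape, smooth or not, only centered ellipsoids terminate. All the others also fail on ordinary random data: with probability bounded away from zero as the sample grows, the iteration has no fixed point near a given stable mode. Finally, we give 32 planar points on which MeanShift++ with fixed data has a cycle of length eight, contrary to a published convergence analysis, and we repair the iteration for $d\le3$.

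## Introduction

Mean Shift (MS) groups data without being told how many groups there are (Fukunaga and Hostetler 1975; Cheng 1995). It moves a seed to the mean of the data in a surrounding window until the seed stops. Seeds that stop at the same place form a cluster.

Convergence is well understood for Euclidean balls, where each step improves a kernel density estimate (Cheng 1995; Comaniciu and Meer 2002; Fashing and Tomasi 2005). This gives finite termination for flat windows (Huang, Fu, and Sidiropoulos 2018) and convergence for many radial weights (Yamasaki and Tanaka 2023). The radius may depend on the data point (Comaniciu, Ramesh, and Meer 2001). Other distances are allowed if the mean is replaced by a minimizer of the summed distances (Razakarivony and Barrau 2020).

Implementations often keep the mean and change the window. Trackers use rectangles (Bradski 1998), and MeanShift++ (MS++) uses blocks of grid cells (Jang and Jiang 2021). To justify the latter, Kumar, Das, and Mallipeddi (2023) fitted a kernel function to MS++ and stated a finite termination theorem. Their approach raises two general questions. Which window rules admit a kernel function? Can a rule without one converge for some other reason?

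We answer both for smooth rules. Termination on all datasets forces a kernel function to exist, and it can be taken to be a truncated Bregman divergence. Savage (1971) and Banerjee, Guo, and Wang (2005) showed that losses minimized by the mean are essentially Bregman divergences. They start from a loss, whereas we assume none and must construct one from the absence of cycles. The closest negative result we know is due to Proskurnikov and Zabarianska (2026). For suitable non-Euclidean norms, they construct periodic orbits in a related opinion model with stationary agents.

**Illustrative Example** MS++ averages the data in the $3\times3$ block of cells around the current point. Take unit cells and

$$v_1=(0.95,-0.05),\quad v_2=(1.95,-1.05),\quad v_3=(0.95,-2.05),\quad v_4=(1.95,-2.05),$$

with multiplicities $3,3,1,1$. Adding their rotations about the origin by multiples of $90^\circ$ gives 32 points. Write $v_i'$ for the clockwise quarter turn of $v_i$. Only the $v_i$ and $v_i'$ lie in the lower half-plane.

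| Cell | Window | Data in the window | Mean | Next cell |
|---|---|---|---|---|
| $(-1,-2)$ | $[-2,1)\times[-3,0)$ | $v_1,v_1',v_2',v_3$ | $(0.5,-10.9)/10$ | $(0,-2)$ |
| $(0,-2)$ | $[-1,2)\times[-3,0)$ | $v_1,v_1',v_2,v_3,v_4$ | $(11.45,-10.25)/11$ | $(1,-1)$ |
| $(1,-2)$ | $[0,3)\times[-3,0)$ | $v_1,v_2,v_3,v_4$ | $(11.6,-7.4)/8$ | $(1,-1)$ |

Table 1: *A cycle of MS++.* Cells are named by their lower left corners.

Cell $(1,-1)$ is a quarter turn of cell $(-1,-2)$, so the first two rows generate a cycle of length eight. By the third row, the seed $v_2$ enters it. Every step of the cycle is longer than $0.9$, and the cycle survives small perturbations of the data.

The modification of Kumar, Das, and Mallipeddi (2023) acts only on data lying on grid lines, so it has no effect here. Their Lemma 5 and Theorem 6 therefore fail for the iteration they analyze, in which the data are fixed (their equations (5), (9) and (14)). Their pseudocode also moves the data. That blurring variant is a different process, which we do not study.

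Our contributions are the following:

- We characterize the smooth window rules that always terminate, in every dimension $d\ge2$ and without translation invariance (Theorem 6).
- We show that every convex window other than a centered ellipsoid fails with non-vanishing probability on large i.i.d. samples (Theorem 8).
- We refute termination of MS++ with fixed data, and restore it for $d\le3$ (Proposition 3).

## Background and Notations

Throughout, $d\ge2$, the domain $\Omega\subseteq\mathbb R^d$ is open and convex, and smooth means $C^\infty$. A dataset is a finite list $x_1,\dots,x_M\in\Omega$. Repetitions are allowed, so positive rational weights are allowed too.

### Window Rules

A *window rule* assigns a set $W(z)\subseteq\Omega$ to each $z\in\Omega$. The point $x$ is visible from $V(x)=\{z:x\in W(z)\}$. MS iterates the map

$$T(z)=\frac{\sum_i \mathbb 1(x_i\in W(z))\,x_i}{\sum_i\mathbb 1(x_i\in W(z))},\tag{1}$$

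with $T(z)=z$ if the window contains no data. The rule *terminates* if the iterates are eventually constant for every dataset and every seed. There are finitely many possible means, so a run that does not stop enters a cycle.

**Definition 1.** A rule is *smooth* if $W(z)=\{x:\rho(z,x)\ge0\}$ for a smooth function $\rho$ on $\Omega\times\Omega$ such that:

1. $\rho(z,z)>0$, and all the sets $W(z)$ and $V(x)$ are compact;
2. $\langle\nabla_z\rho,x-z\rangle>0>\langle\nabla_x\rho,x-z\rangle$ whenever $\rho(z,x)=0$.

The second condition says that a boundary point enters the window when $z$ and $x$ move toward each other. Consequently, each ray from $z$ crosses $\partial W(z)$ exactly once, and each ray from $x$ crosses $\partial V(x)$ exactly once. Both boundaries are smooth connected hypersurfaces.

### Bregman Windows

Let $\Phi$ be smooth on $\Omega$ with positive definite Hessian. Its Bregman divergence is

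$$D(x,z)=\Phi(x)-\Phi(z)-\langle\nabla\Phi(z),x-z\rangle .$$

A rule is a *Bregman rule* if, for some such $\Phi$ and some function $\beta>0$,

$$x\in W(z)\iff D(x,z)\le\beta(x).\tag{2}$$

The choice $\Phi(z)=|z|^2$ with constant $\beta$ gives Epanechnikov MS. The usual descent argument, combined with an identity of Banerjee et al. (2005), gives the easy half of our theorem.

**Lemma 1.** *For a Bregman rule, $f(z)=\sum_i\min\{D(x_i,z),\beta(x_i)\}$ satisfies $f(T(z))<f(z)$ whenever $T(z)\ne z$.*

## Theoretical Analysis

We now construct $\Phi$ from termination alone. All proofs are given in the supplementary material below.

When a window holds much data and moves very little, points near its boundary act as switches. A point at offset $u$ pushes the mean in direction $u$ once the seed crosses a hyperplane with normal $\nu=\nabla_z\rho$. This is a threshold network like that of Hopfield (1982), but its couplings need not be symmetric.

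**Definition 2.** A *frustrated system* consists of a vector $c$, pairs of vectors $(u_j,\nu_j)$ and thresholds $s_j$, for $j=1,\dots,n$, with the following property. For every $I\subseteq\{1,\dots,n\}$, the point $y_I=c+\sum_{j\in I}u_j$ satisfies $\langle\nu_j,y_I\rangle\ne s_j$ for all $j$, and

$$\{j:\langle\nu_j,y_I\rangle>s_j\}\ne I .$$

Any rotation in the averaged response of the switches, however slight, can be turned into frustration.

**Lemma 2.** *Let $(u_i,\nu_i)$ be finitely many pairs of vectors in a Euclidean plane. Suppose that $J=\sum_iw_iu_i\nu_i^{\mathsf T}$ has no real eigenvalue for some weights $w_i>0$. Then there is a frustrated system in that plane which uses only these pairs, with repetitions.*

A frustrated system can in turn be realized by data.

**Lemma 3.** *Let $W(z)=\{x:\rho(z,x)\ge0\}$ with $\rho$ continuous, and fix $z$ with $\rho(z,z)>0$. Suppose there is a frustrated system such that, at each $(z,z+u_j)$, the function $\rho$ vanishes and is differentiable, with $\nabla_z\rho=\nu_j$ and $\langle\nabla_x\rho,u_j\rangle<0$. Then the rule does not terminate.*

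A terminating rule must therefore produce no rotation. This is a rigid condition.

**Lemma 4.** *Let $(u,\nu)$ trace a closed continuous curve of pairs of planar vectors, with $\langle u,\nu\rangle>0$ and with $u$ winding once around the origin. Suppose that every nonnegative combination of the matrices $u\nu^{\mathsf T}$ has real eigenvalues. Then there is a symmetric positive definite $A$ such that $\nu$ is always a positive multiple of $Au$.*

Applying these lemmas in every plane through $z$ attaches an inner product to $z$.

**Proposition 1.** *For a smooth terminating rule there is a smooth field $A(z)$ of symmetric positive definite matrices such that $\nabla_z\rho(z,x)$ is a positive multiple of $A(z)(x-z)$ whenever $\rho(z,x)=0$.*

It remains to rescale $A$ into a Hessian. For each $x$, define a one-form in the variable $z$ by

$$\alpha_x=\langle A(z)(x-z),\mathrm dz\rangle .$$

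**Lemma 5.** *There is a smooth one-form $\theta$ on $\Omega$ such that $\mathrm d\alpha_x=\theta\wedge\alpha_x$ for every $x$. Replacing $A$ by $e^{-s}A$, for a smooth function $s$, replaces $\theta$ by $\theta-\mathrm ds$.*

**Proposition 2.** *For a smooth terminating rule, $\mathrm d\theta=0$.*

For $d\ge3$ this is algebraic. In the plane it needs a second kind of counterexample: if $\mathrm d\theta\ne0$, we build a small circular ridge around which the iterates drift forever. We arrive at the main result.

**Theorem 6.** *For a smooth window rule in dimension $d\ge2$, the following are equivalent:*

1. *The rule terminates.*
2. *There is a kernel function $\phi(z,x)$ such that, for every dataset, $\sum_i\phi(z,x_i)$ strictly decreases whenever the iterate moves.*
3. *The rule is a Bregman rule.*

The result separates the two usual ways of adapting a bandwidth. Balls $|x-z|\le b(x)$, with radius chosen by the data point, satisfy (2). Now consider balls $|x-z|\le b(z)$ on $\mathbb R^d$, where $b$ is smooth, positive and bounded, with $|\nabla b|<1$. For a unit vector $e$, Proposition 1 requires $e+\nabla b$ and $-e+\nabla b$ to point in opposite directions. Taking $e\perp\nabla b$ shows that this rule terminates only if $b$ is constant.

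## Convex Windows and Random Data

We next take $\Omega=\mathbb R^d$ and $W(z)=z+K$, where $K$ is compact and convex with $0$ in its interior. No smoothness is assumed, so cubes and products of balls are included. Let $\|u\|_K=\inf\{t>0:u\in tK\}$.

**Lemma 7.** *If $K$ is not an ellipsoid centered at $0$, there is a frustrated system in which each $u_j\in\partial K$ is a point of differentiability of $\|\cdot\|_K$, and $\nu_j$ is the gradient there.*

Let $p$ be a bounded density, and define the population quantities

$$P(z)=\int_{z+K}p(x)\,dx,\qquad m(z)=\frac1{P(z)}\int_{z+K}x\,p(x)\,dx .$$

Call $z^*$ a *stable mode* if $p$ is continuous and positive near $z^*+K$, if $m(z^*)=z^*$, and if $m$ is a contraction near $z^*$ in some Euclidean norm.

For example, $0$ is a stable mode of the standard Gaussian whenever $K=-K$. Indeed, the Jacobian of $m$ at $0$ is $I-\Sigma$, where $\Sigma$ is the covariance of the Gaussian restricted to $K$, and $0\prec\Sigma\preceq I$ (Brascamp and Lieb 1976).

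**Theorem 8.** *The rule $W(z)=z+K$ terminates if and only if $K$ is an ellipsoid centered at $0$. If it is not, let $z^*$ be a stable mode of $p$, and let $B$ be a sufficiently small ball about $z^*$ in the contracting norm. For $M$ independent samples from $p$,*

$$\liminf_{M\to\infty}\ \Pr\big[\,T(B)\subseteq B\text{ and }T\text{ has no fixed point in }B\,\big]>0 .$$

On this event, no run that reaches $B$ ever stops. The cycles we construct have diameter $O(1/M)$, so a stopping tolerance can hide them, unlike the cycle in Table 1. We do not estimate the limiting probability.

## Modified MeanShift++

Grid windows fall outside Theorems 6 and 8, but these results suggest a repair: make the block of cells coincide with a ball. For $d\le3$ it suffices to round the data.

**Proposition 3.** *Let $d\le3$, and replace each data point by the center of its cell. Then MS++ with fixed data stops after finitely many steps from every seed.*

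## Conclusion

For smooth window rules, searching for a kernel function is a complete method of proving termination, and it succeeds exactly for Bregman rules. Convex windows of fixed shape must be centered ellipsoids, and other shapes fail with non-vanishing probability even on random samples. Our results concern flat weights and fixed data. Position-dependent weights and windows that depend on the whole dataset remain to be studied.

## Supplementary Material

### Proof of Lemma 1

Let $I$ index the data in $W(z)$, and let $z'=T(z)\ne z$. Since $z'$ is their mean, expanding $D$ gives

$$\sum_{i\in I}D(x_i,z)=\sum_{i\in I}D(x_i,z')+|I|\,D(z',z).$$

Hence

$$f(z')\le\sum_{i\in I}D(x_i,z')+\sum_{i\notin I}\beta(x_i)=f(z)-|I|\,D(z',z)<f(z).\qquad\square$$

### Proof of Lemma 2

We choose parameters $0<\gamma<1<q$, then $\Lambda>\max_i|\nu_i|$, a vector $c_0$ with $|c_0|\le1$, and finally a large integer $L$. Let $S$ be the odd nondecreasing step function given for $s\ge0$ by

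$$S(s)=\begin{cases}0,&s<q^{-L},\\ q^{\gamma k},&q^k\le s<q^{k+1},\ -L\le k<L,\\ q^{\gamma L},&s\ge q^L.\end{cases}$$

Define

$$F(\zeta)=q^{-\gamma L}c_0+\sum_iw_i\,S(\langle\nu_i,\zeta\rangle)\,u_i .$$

We show that $F$ has no fixed point, even if each term may take either one-sided value at a jump.

*Middle range: $\Lambda q^{-L}\le|\zeta|\le q^L/\Lambda$.* For $|s|\le q^L$,

$$\big|S(s)-\operatorname{sign}(s)|s|^\gamma\big|\le(q-1)|s|^\gamma+q^{-\gamma L}.$$

So $|\zeta|^{-\gamma}F(\zeta)-J\zeta/|\zeta|$ tends to zero as $\gamma\to1$, $q\to1$ and $\Lambda\to\infty$, uniformly in $\zeta$, $c_0$ and $L$. Since $J$ has no real eigenvalue, $\det(e,Je)$ is bounded away from zero on the unit circle. Fix $\gamma,q,\Lambda$ so that $\det(\zeta,F(\zeta))\ne0$ throughout this range.

*Inner range: $|\zeta|\le\Lambda q^{-L}$.* Here $q^{\gamma L}F(\zeta)-c_0$ lies in a finite set that does not depend on $L$. Choose $c_0$ so that $-c_0$ is outside this set. Then $|F(\zeta)|$ is at least a positive constant times $q^{-\gamma L}$, which exceeds $|\zeta|$ for large $L$.

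*Outer range: $|\zeta|\ge q^L/\Lambda$.* Here $|F(\zeta)|=O(q^{\gamma L})$, which is less than $|\zeta|$ for large $L$.

Splitting $S$ into its jumps gives

$$F(\zeta)=c+\sum_jw_j'\,u_j\,\mathbb 1(\langle\nu_j,\zeta\rangle>s_j),\qquad w_j'>0.$$

For any $I$, put $y=c+\sum_{j\in I}w'_ju_j$. Then $\langle\nu_j,y\rangle<s_j$ for some $j\in I$, or $\langle\nu_j,y\rangle>s_j$ for some $j\notin I$. Otherwise $y$ would be a fixed point for some choice of one-sided values.

These strict inequalities survive small perturbations, so we may take the $w_j'$ rational. Multiplying $c$ and all $s_j,w_j'$ by a common denominator makes the weights integers. Replace each term by $w_j'$ copies of weight one. Move the thresholds slightly, keeping copies equal, so that no $y_I$ lies on a threshold line. A set $I$ that keeps copies together satisfies Definition 2 by the strict inequalities. A set that separates copies satisfies it because copies switch together. $\square$

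### Proof of Lemma 3

For a large integer $N$, take $N$ copies of $z+c/N$ and one copy of each point

$$x_j=z+(1+a_j/N)\,u_j,\qquad a_j=s_j/|\langle\nabla_x\rho(z,z+u_j),u_j\rangle| .$$

The mean of the $N$ copies together with $\{x_j:j\in I\}$ is $z_I=z+y_I/N+O(N^{-2})$. By differentiability,

$$N\rho(z_I,x_j)\to\langle\nu_j,y_I\rangle-s_j .$$

So, for large $N$, the window $W(z_I)$ contains the $N$ copies and exactly the $x_j$ with $j\in I':=\{j:\langle\nu_j,y_I\rangle>s_j\}$. Thus $T(z_I)=z_{I'}$. If $z_{I'}=z_I$, the two windows coincide and $(I')'=I'$, contrary to Definition 2. The run from the data point $z_\emptyset$ never stops. $\square$

### Proof of Lemma 4

Identify the plane with $\mathbb C$. The map $\zeta\mapsto a\zeta+b\bar\zeta$ has trace $2\operatorname{Re}a$ and determinant $|a|^2-|b|^2$. Its eigenvalues are therefore real exactly when $|\operatorname{Im}a|\le|b|$. For $2u\nu^{\mathsf T}$ we have $a=u\bar\nu$ and $b=u\nu$.

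Let $\mathcal C\subseteq\mathbb C\times\mathbb R$ be the convex cone generated by the points $(u\nu,\operatorname{Im}(u\bar\nu))$. By hypothesis, $|t|\le|b|$ for all $(b,t)\in\mathcal C$. Since $\langle u,\nu\rangle>0$, the vector $\nu$ also winds once. So $u\nu$ winds twice and takes every direction, and $\mathcal C$ projects onto $\mathbb C$.

If $(b,t)$ and $(-b,t')$ lie in $\mathcal C$, so does $(0,t+t')$, and hence $t'=-t$. It follows that $\mathcal C$ is the graph of a function of $b$. This function is additive and positively homogeneous, so it equals $\operatorname{Re}(kb)$ for some $k\in\mathbb C$. Each generator has $|t|<|b|$, because $\operatorname{Re}(u\bar\nu)>0$. The generators take every direction, so $|k|<1$.

The identity $\operatorname{Im}(u\bar\nu)=\operatorname{Re}(ku\nu)$ says that $\nu$ is orthogonal to $-iu-\bar k\bar u$. Hence $\nu$ is a real multiple of $Au:=u-i\bar k\bar u$. This map is symmetric, with eigenvalues $1\pm|k|>0$. The multiple is positive because $\langle u,\nu\rangle>0$. $\square$

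### Proof of Proposition 1

Fix $z$. For $e\ne0$, let $u(e)$ be the positive multiple of $e$ with $\rho(z,z+u(e))=0$, and put $\nu(e)=\nabla_z\rho(z,z+u(e))$. Let $E$ be a two-dimensional subspace, with orthogonal projection $\Pi_E$.

A frustrated system in $E$ made of pairs $(u(e),\Pi_E\nu(e))$ stays frustrated when the projections are removed. By Lemmas 2 and 3, these pairs therefore satisfy the hypothesis of Lemma 4. So $\Pi_E\nu(e)$ is a positive multiple of $A_Ee$ for all nonzero $e\in E$, with $A_E$ symmetric positive definite. This gives $A(z)$ when $d=2$.

For $d\ge3$ we use the classical passage from orthogonality to an inner product (Birkhoff and von Neumann 1936). Write $e\dashv e'$ if $\langle\nu(e),e'\rangle=0$. Working in a plane that contains $e$ and $e'$ shows that this relation is symmetric and depends only on the two lines. Thus $[e]\mapsto[\nu(e)]$ is a well-defined map of projective space. It has three properties.

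- It is injective, because each $A_E$ is.
- It is surjective. Given a hyperplane with basis $b_1,\dots,b_{d-1}$, choose $e\neq0$ orthogonal to every $\nu(b_i)$. By symmetry, $\nu(e)$ is normal to the hyperplane.
- It preserves collinearity. Let $e''\in\operatorname{span}(e,e')$, and let $b$ be orthogonal to $\nu(e)$ and $\nu(e')$. Then $b\dashv e$ and $b\dashv e'$, so $b\dashv e''$ and $e''\dashv b$. Hence $\nu(e'')\in\operatorname{span}(\nu(e),\nu(e'))$.

By the fundamental theorem of projective geometry, a collinearity-preserving bijection of a real projective space of dimension at least two is induced by a linear map $A$ (Berger 1987). Every nonzero vector of $E$ is then an eigenvector of $A_E^{-1}\Pi_EA|_E$, so $\Pi_EA|_E$ is a nonzero multiple of $A_E$. As this holds for every $E$, the matrix $A$ is symmetric and definite.

In every dimension, normalize $\operatorname{tr}A=1$. Then $A$ is the unique matrix of trace one with $Ae\wedge\nu(e)=0$ for the coordinate vectors $e$ and for their sum. By the implicit function theorem, this linear system depends smoothly on $z$. So does its unique solution. $\square$

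### Proof of Lemma 5

The forms $\xi_j=\sum_kA_{jk}\,\mathrm dz_k$ are a basis of covectors at every point, and $\alpha_x=\sum_j(x_j-z_j)\xi_j$. Symmetry of $A$ gives $\sum_j\mathrm dz_j\wedge\xi_j=0$, so

$$\mathrm d\alpha_x=\sum_j(x_j-z_j)\,\mathrm d\xi_j .\tag{3}$$

By Proposition 1, the kernel of $\alpha_x$ at $z\in\partial V(x)$ is the tangent space of $\partial V(x)$. So $\alpha_x$ and $\mathrm d\alpha_x$ both restrict to zero on this hypersurface, and $\alpha_x\wedge\mathrm d\alpha_x=0$ at $z$. For fixed $z$, the vector $x-z$ takes every direction as $x$ ranges over $\partial W(z)$. Therefore

$$\Big(\sum_ju_j\xi_j\Big)\wedge\Big(\sum_ju_j\,\mathrm d\xi_j\Big)=0\qquad\text{for all }u\in\mathbb R^d .$$

The coefficient of $u_j^2$ gives $\mathrm d\xi_j=\theta_j\wedge\xi_j$ for some covector $\theta_j$. The coefficient of $u_ju_k$ then gives $(\theta_j-\theta_k)\wedge\xi_j\wedge\xi_k=0$. So the $\xi_l$-coordinate of $\theta_j$ is the same for all $j\ne l$. Let $\theta$ have these common coordinates. Then

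$$\mathrm d\xi_j=\theta\wedge\xi_j\qquad\text{for all }j.\tag{4}$$

These linear equations determine $\theta$ uniquely, so it is smooth. The first claim follows from (3), and the second from the product rule. $\square$

### Proof of Proposition 2

Differentiating (4) gives $\mathrm d\theta\wedge\xi_j=0$ for all $j$. For $d\ge3$ this forces $\mathrm d\theta=0$.

Let $d=2$, and suppose that $\mathrm d\theta\ne0$ at some point. Means commute with affine maps, so we may assume that the point is $0$ and that $A(0)=I$. Use polar coordinates $(r,\psi)$. The order of a form refers to its coefficients in $\mathrm dz_1,\mathrm dz_2$. Replacing $A$ by $e^{-s}A$, for a suitable quadratic polynomial $s$ with $s(0)=0$, we get

$$\theta=\kappa r^2\mathrm d\psi+O(r^2),\qquad\kappa\ne0,$$

where $r^2\mathrm d\psi=z_1\mathrm dz_2-z_2\mathrm dz_1$.

Call a one-form $\omega$ near $0$ *admissible* if $\mathrm d\omega=\theta\wedge\omega$. Let $\omega_k$ denote the homogeneous part of degree $k$ in its Taylor expansion. If $\omega$ is admissible and $\omega=O(r^k)$, comparing degrees gives

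$$\mathrm d\omega_k=\mathrm d\omega_{k+1}=0,\qquad \mathrm d\omega_{k+2}=\kappa r^2\mathrm d\psi\wedge\omega_k .\tag{5}$$

**Step 1: forms produced by boundary data.** Let $e$ range over seven equally spaced unit vectors, and define $t_e>0$ by $\rho(0,t_ee)=0$. For $z$ near $0$ and $t$ near $t_e$, we have $te\in W(z)$ exactly when $t\le\tau_e(z)$, where $\tau_e$ is smooth. By Proposition 1, $\mathrm d\tau_e$ is a positive multiple of $\alpha_x$ at $x=\tau_e(z)e$. For $1\le k\le5$, put

$$\omega^{e,k}=\int_{t_e}^{\tau_e(z)}(t-t_e)^{k-1}\,\alpha_{te}\;dt .$$

In $\mathrm d\omega^{e,k}$, the term from the upper limit vanishes, since $\mathrm d\tau_e\wedge\alpha_x=0$ there. So $\omega^{e,k}$ is admissible by Lemma 5. Moreover,

$$\omega^{e,k}=C_{e,k}\,\mathrm d\big(\langle e,z\rangle^{k+1}\big)+O(r^{k+1}),\qquad C_{e,k}>0 .$$

The seven directions are pairwise nonparallel, so the powers $\langle e,z\rangle^{k+1}$ span the homogeneous polynomials of degree $k+1\le6$. By adding a combination of the $\omega^{e,k}$, we can thus change the degree-$k$ part of an admissible form by any closed homogeneous form, leaving lower degrees unchanged.

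**Step 2: two normal forms.** Since $\sum_e\langle e,z\rangle^2=\frac72r^2$, there are $c_e>0$ such that $\sigma^0=\sum_ec_e\omega^{e,1}$ equals $r\,\mathrm dr+O(r^2)$. Adjusting degrees two and three with the help of (5) gives an admissible form

$$\sigma=r\,\mathrm dr-\tfrac\kappa4r^4\mathrm d\psi+O(r^4).$$

Next, $\alpha_0+\sigma^0$ is admissible and is $O(r^2)$. Using (5) at each stage, remove its part of degree two, set degree three to $-r^3\mathrm dr$, remove degree four, and adjust degree five. This gives

$$\pi=-r^3\mathrm dr+\tfrac\kappa6r^6\mathrm d\psi+O(r^6).$$

For small $\delta>0$, let $\omega=\pi+\delta^2\sigma$. On the annulus $\mathcal A=\{\delta/2\le r\le2\delta\}$,

$$\omega=(\delta^2-r^2)\,r\,\mathrm dr+\kappa r^3\Big(\frac{r^2}6-\frac{\delta^2}4\Big)\,r\,\mathrm d\psi+O(\delta^6).\tag{6}$$

Where the radial component vanishes, $r^2=\delta^2+O(\delta^5)$. There the coefficient of $r\,\mathrm d\psi$ is $-\kappa\delta^5/12+O(\delta^6)$. So $\omega$ has no zero in $\mathcal A$.

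**Step 3: the dataset.** By construction,

$$\omega=\alpha_0+\sum_e\int_{t_e}^{\tau_e(z)}g_e(t)\,\alpha_{te}\,dt,$$

where the $g_e$ are polynomials with bounded coefficients and $g_e(t_e)=(1+\delta^2)c_e$. Choose a small $\eta>0$, independent of $\delta$, such that $g_e>0$ for $|t-t_e|\le\eta$.

Let $\mu$ have density $g_e$ on each segment $\{te:|t-t_e|\le\eta\}$. Add one atom so that the restriction of $\mu$ to $W(0)$ has mass one and mean zero. The atom has mass $1-O(\eta)$ and lies within $O(\eta)$ of $0$, so it belongs to $W(z)$ for all small $z$. Then $v(z)=\int_{W(z)}(x-z)\,d\mu(x)$ satisfies $\langle Av,\mathrm dz\rangle=\omega$. By (6), the MS map of $\mu$ satisfies

$$T_\mu(z)=z+\frac{v(z)}{\mu(W(z))}=(1+\delta^2-r^2)\,z+O(\delta^4)\qquad\text{on }\mathcal A.$$

For small $\delta$, this continuous map sends the compact set $\mathcal A$ into its interior and has no fixed point in $\mathcal A$.

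Each window meets each segment in an initial subsegment. Replacing $\mu$ by a fine finite approximation on the same support, with rational masses, therefore changes $T_\mu$ by a uniformly small amount on $\mathcal A$. Both properties persist, so the rule does not terminate. This contradiction proves $\mathrm d\theta=0$. $\square$

### Proof of Theorem 6

Lemma 1 gives $3\Rightarrow2$. There are finitely many possible means, so $2\Rightarrow1$.

Assume 1. By Proposition 2 and the convexity of $\Omega$, we have $\theta=\mathrm ds$ for some smooth $s$. Replace $A$ by $e^{-s}A$. Then (4) gives $\mathrm d\xi_j=0$, so $A$ is the Jacobian of a vector field. Since $A$ is symmetric, that field is a gradient. Thus $A=\nabla^2\Phi$ for some smooth $\Phi$.

The Bregman divergence of $\Phi$ satisfies $\nabla_zD(x,z)=-A(z)(x-z)$. By Proposition 1, $D(x,\cdot)$ is constant on the connected hypersurface $\partial V(x)$. Call this value $\beta(x)$. Along every ray from $x$, the function $D(x,\cdot)$ increases strictly from zero, and the ray crosses $\partial V(x)$ exactly once. Hence $V(x)=\{z:D(x,z)\le\beta(x)\}$, which is (2). $\square$

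### Proof of Lemma 7

If every plane through $0$ cut $K$ in a centered ellipse, then $\|\cdot\|_K$ would be a norm obeying the parallelogram law. It would then be Euclidean (Jordan and von Neumann 1935). So the planes whose section is not a centered ellipse form a nonempty set, and this set is open.

The function $\|\cdot\|_K$ is convex and positively homogeneous, so it is differentiable in almost every direction. By Fubini's theorem, we can choose one of these planes $E$ such that the points of differentiability are dense in $\partial K\cap E$. Call the pairs $(u,\Pi_E\nabla\|u\|_K)$ at these points *good*.

The pairs $(u,\nu)$, with $u\in\partial K\cap E$ and $\nu$ a unit outer normal of $K\cap E$ at $u$, form a closed curve as in Lemma 4. Each $\nu$ is a nonnegative combination of the two one-sided normals at $u$, and these are limits of normals of good pairs. So each $u\nu^{\mathsf T}$ lies in the closed convex cone generated by the matrices of good pairs.

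Suppose that all positive combinations of these matrices had real eigenvalues. The same would hold on the closed cone, and Lemma 4 would make $Au$ normal to $\partial K\cap E$ at every $u$. Then $\langle Au,u\rangle$ would be constant on that curve, contrary to the choice of $E$. Hence Lemma 2 applies to finitely many good pairs. Removing the projections gives the required system. $\square$

### Proof of Theorem 8

A centered ellipsoid gives a Bregman rule with quadratic $\Phi$. For any other $K$, Lemmas 7 and 3 apply with $\rho(z,x)=1-\|x-z\|_K$. This proves the first claim.

For the second claim, fix the frustrated system of Lemma 7, with $n$ pairs. Choose coordinates in which the contracting norm is $|\cdot|$, and let $\lambda<1$ be the contraction factor. Put $P_0=P(z^*)$ and $N=MP_0$.

We choose, in order, a small $\varepsilon$, the ball $B$, a large $R$, a small $\eta$ and a large $M$. Constants $C,C_0,C_1$ do not depend on these choices. Positive constants $c_*$ may depend on all of them except $M$. Take $B$ so small that:

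- $P\le(1+\varepsilon)P_0$ on $B$;
- the set $K_B=\bigcap_{z\in B}(z+K)$ has probability at least $(1-\varepsilon)P_0$, and its interior contains a closed cube $Q$.

Fix $a$ with $|a-z^*|\le M^{-1/2}$. All estimates below are uniform in $a$. Write

$$\zeta=N(z-a),\qquad \ell(x)=N(\|x-a\|_K-1).$$

A point $x$ can lie in exactly one of $a+K$ and $z+K$ only if $|\ell(x)|\le C_1|\zeta|$. We show that the frustrated system appears at $a$ with probability at least $c_*M^{-d/2}$, and then sum over $a$.

**Step 1: thinning the data near the boundary.** Let

$$\chi(t)=\min\{1,\varepsilon\log_+(t/R)\},\qquad\tilde p(x)=p(x)\,\chi(|\ell(x)|)/Z,$$

where $Z$ normalizes $\tilde p$. The shell on which $\chi<1$ has volume $O(1/M)$, so $Z=1-O(1/M)$ and $Z^M\ge c_*$. Draw $M-n$ independent points from $\tilde p$, and let $U(z)$ be the sum of $x-a$ over those in $z+K$. None of them has $|\ell|\le R$, so $U(z)=U(a)$ for $|\zeta|\le R':=R/C_1$.

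We estimate $\mathbb E[U(z)-U(a)]$ for $z\in B$. Replacing $\chi(|\ell(x)|)$ by the constant $\chi(|\zeta|)\le1$ changes it by at most

$$C\int_0^{C_1|\zeta|}\varepsilon\,\big|\log(t/|\zeta|)\big|\,dt\le C\varepsilon|\zeta| .$$

What remains is $(M-n)\chi(|\zeta|)/Z$ times

$$P(z)\big(m(z)-m(a)\big)+\big(P(z)-P(a)\big)\big(m(a)-a\big).$$

Since $P$ is Lipschitz and $|m(a)-a|\le2M^{-1/2}$, we get $|\mathbb E[U(z)-U(a)]|\le(\lambda+C\varepsilon)|\zeta|$ for large $M$.

**Step 2: fluctuations.** For each $t=2^kR'$ with $k\ge1$, take an $\varepsilon t$-net of $\{\zeta:z\in B,\ t/2\le|\zeta|\le t\}$ with at most $C\varepsilon^{-d}$ points. At a net point, $U(z)-U(a)$ has variance at most $Ct$. Within distance $\varepsilon t$ of that point, $U$ varies by at most $C$ times the number of sample points in a shell. This number has mean and variance at most $C\varepsilon t$.

Apply Chebyshev's inequality with deviation $\varepsilon t$ to both quantities, and sum over the nets. Except with probability $C\varepsilon^{-d-2}/R'$, we obtain:

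(A) $|U(z)-U(a)|\le(\lambda+C\varepsilon)|\zeta|$ for all $z\in B$.

Choose $R$ so that the exceptional probability is below $0.1$. Chebyshev's inequality also gives, with probability tending to one:

(B) $K_B$ contains at least $(1-2\varepsilon)N$ points, $Q$ contains at least $c_*M$ points, and the number in $a+K$ is within $M^{2/3}$ of $N$.

**Step 3: centering.** Condition on which points lie in $Q$ and on the positions of all the others. This determines (A) and (B), since $Q$ lies in every window. Also $\mathbb E|U(a)|^2=O(M)$, so the conditional mean of $U(a)$ is $O(\sqrt M)$ with probability at least $0.9$.

The points in $Q$ are conditionally independent, with a fixed bounded density. For such variables, the density of the standardized sum converges uniformly to a Gaussian density (Bhattacharya and Ranga Rao 1976, Theorem 19.1). On the events just described, the conditional density of $U(a)$ is therefore at least $c_*M^{-d/2}$ on the unit ball about $c$. So, with probability at least $c_*M^{-d/2}$, we have (A), (B) and

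(C) $|U(a)-c|\le\eta$.

**Step 4: planting the system.** Each set

$$G_j=\{x:\ |x-a-u_j|<\eta,\ \ |\ell(x)-s_j|<\eta\}$$

has $p$-probability at least $c_*/M$. It lies in the shell $\{|\ell|\le R\}$ when $R$ is large. For the original sample of $M$ points from $p$, let $\mathcal E_a$ be the following event: exactly $n$ points lie in this shell, the $j$-th of them lies in $G_j$, and the other $M-n$ points satisfy (A)–(C). Since $p\ge Z\tilde p$,

$$\Pr[\mathcal E_a]\ge\binom Mn\Big(\frac{c_*}M\Big)^nZ^{M-n}\,c_*M^{-d/2}\ge c_*M^{-d/2}.$$

**Step 5: there is no fixed point on $\mathcal E_a$.** For small $\varepsilon$, conditions (A)–(C) give

$$|T(z)-a|\le\lambda'|z-a|+C_0/N\qquad(z\in B),\tag{7}$$

where $\lambda'=(1+\lambda)/2$. Thus $T(B)\subseteq B$ for large $M$.

Suppose that $z\in B$ is a fixed point. By (7), $|\zeta|\le C_0/(1-\lambda')$, which is less than $R'$ when $R$ is large. So $z+K$ and $a+K$ contain the same unplanted points. Let $I$ index the planted points $x_j$ that lie in $z+K$. By (B) and (C),

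$$\zeta=N(T(z)-a)=y_I+O(\eta)+o(1).$$

Subgradients of a convex function converge to the gradient at a point of differentiability. Hence $N(\|x_j-z\|_K-1)$ is arbitrarily close to $s_j-\langle\nu_j,y_I\rangle$ when $\eta$ is small and $M$ is large. Therefore $I=\{j:\langle\nu_j,y_I\rangle>s_j\}$, contrary to Definition 2.

**Step 6: summing over $a$.** If $\mathcal E_a$ and $\mathcal E_{a'}$ both occur, applying (7) for each of them at $z=a'$ gives

$$|a-a'|\le\frac{2C_0}{(1-\lambda')N}.$$

The ball of radius $M^{-1/2}$ about $z^*$ contains at least $c_*M^{d/2}$ points that are pairwise farther apart than this. Their events are disjoint, so the probability of the union is bounded below independently of $M$. $\square$

### Proof of Proposition 3

Scale the cells to unit width. For $d\le3$, a cell center $x$ lies in the block around a center $c$ exactly when $|x-c|^2\le3$. Put $f(c)=\sum_i\min\{|x_i-c|^2,3\}$.

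Suppose the block around $c$ holds $N\ge1$ points with mean $z$, and let $c'$ be the center of the cell containing $z$. As in Lemma 1,

$$f(c')\le f(c)-N\big(|z-c|^2-|z-c'|^2\big)\le f(c),$$

because $c'$ is a nearest center to $z$. If $f(c')=f(c)$, then $z$ lies in the closure of the cell of $c$. Cells are closed below and open above, so $c'\ge c$ in every coordinate. The sequence of cells therefore cannot cycle. It visits finitely many cells, so it is eventually constant, and so are the iterates. $\square$
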